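\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Ver}{Ver}
\DeclareMathOperator{\SK}{SK}
\DeclareMathOperator{\PK}{PK}
\DeclareMathOperator{\ff}{f}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\IDSKS}{\cI_{\mathrm{DSKS}}}
\newcommand{\IDEO}{\cI_{\mathrm{DEO}}}
\newcommand{\eqH}{=_{\cH}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\unif}{\stackrel{?}{=}}

\title{A Short Decidability Proof for Protocol Reachability under Key Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Some signature schemes let an intruder build new keys under which
somebody else's signature is accepted, either for the original message
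(duplicate signature key selection, DSKS) or for a new one (destructive
exclusive ownership, DEO). Chevalier and Kourjieh modelled each weakness
by an intruder system, and proved that reachability for a bounded number
of sessions is decidable in both.

We give a short, self-contained proof of their theorem, the same for the
two systems. One explicit map turns any attack, together with the
intruder's derivations, into an attack with linearly many distinct
subterms. The proof needs no narrowing, saturation or constraint solving.
It places both problems in NP, even without the usual monotonicity and
variable origination conditions on constraints.
\end{abstract}

\section{Introduction}

The first requirement that European law places on an advanced electronic
signature\footnote{Regulation (EU) No 910/2014, Article 26(a).} is that
\begin{quote}
``it is uniquely linked to the signatory''.
\end{quote}
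Unforgeability alone does not tie a signature to one person. It protects
a given key against new signatures, but leaves a given signature exposed
to new keys. Blake-Wilson and Menezes~\cite{BM99} exploited this against
the Station-to-Station protocol, and called the weakness \emph{duplicate
signature key selection} (DSKS). Menezes and Smart~\cite{MS04} studied it
as \emph{key substitution}. Pornin and Stern~\cite{PS05} added the notion
of \emph{destructive exclusive ownership} (DEO), which concerns attacks
where the message changes along with the key. Such weaknesses have since
led to further attacks on real protocols~\cite{JCCS19}.

\paragraph{Decision procedures for security protocols.}
For a bounded number of sessions, the search for an attack amounts to a
\emph{reachability problem}: one asks whether a system of deduction
constraints and equations has a solution. Chevalier and
Kourjieh~\cite{CK07} defined intruder systems for DSKS and DEO and proved
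this problem decidable for both. They remove the equational theory by
basic narrowing, saturate the deduction rules, and rewrite the constraints
into a solved form. This last stage needs a completeness proof, and a
termination proof for each system. They later extended the method into a
criterion for theories with the finite variant property, with DSKS as an
application~\cite{CK09}. The theories involved are also subterm
convergent, a class for which Baudet~\cite{Bau05} gave a general decision
procedure; his result was reproved more simply in~\cite{CR12}. Delaune and
Jacquemard~\cite{DJ04} gave an NP procedure for a related class.

We take the other classical route, due to Rusinowitch and
Turuani~\cite{RT03}, and show that if there is an attack then there is a
small one. The technique closest to ours is the ``zap'' map that Ramanujam,
Sundararajan and Suresh~\cite{RSS25} use for the Dolev-Yao intruder with
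exclusive-or. It replaces by $0$ the compound subterms of an attack that
match no pattern of the protocol. Our map $\pi$ is a variant of theirs,
and our Lemma~\ref{lem:terms} corresponds to their Lemma~23. To show that
derivations survive the replacement, they first establish a subterm
property, and then rebuild the derivations by an induction along the
protocol run.

Our contribution is to show that for DSKS and DEO no such preparation is
needed, provided one keeps the value of every subterm of the constraint
system, variables included, together with the two levels below it. Any
normalised derivation without repetitions is then mapped, term by term, to
a derivation. One map thus bounds both the solution and its derivations,
so no separate algorithm for unification or for ground deduction is
required. The decidability proof relies on a single outside result, the
critical pair criterion for confluence.

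The order of the constraints plays no part in the argument, which
therefore also covers the \emph{general} constraints of Avanesov
\emph{et al.}~\cite{ACRT11}. These authors show that satisfiability of
such constraints is in NP for the Dolev-Yao intruder, but undecidable if
arbitrary subterm convergent theories are allowed.

\paragraph{Outline.}
Section~\ref{sec:example} explains the idea on an example.
Sections~\ref{sec:setting} and~\ref{sec:model} recall the reachability
problem and the two intruder systems. The theorem is stated and proved in
Section~\ref{sec:decision}, and Section~\ref{sec:conclusion} concludes.

\section{An example of attack}\label{sec:example}

A registry receives a document $v_1$, a signature $v_2$ and a verification
key $v_3$. If $\Ver(v_1,v_2,v_3)=1$, it credits the document to the holder
of $v_3$. Suppose the intruder knows a document $d$, Bob's signature
$s_0=\Sig(d,\SK(b))$ and Bob's public key $\PK(b)$. Under DSKS he can
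compute a signing key $\SK'(\PK(b),s_0)$ and a verification key
$\PK'(\PK(b),s_0)$ that accepts $s_0$. He submits $d$, $s_0$ and this
verification key, and is credited with Bob's work.

The registry's test also has arbitrarily large solutions. For any messages
$u,w,w'$ that he can build, the intruder may submit
\[
v_1=u,\qquad v_2=\Sig(u,\SK'(w,w')),\qquad v_3=\PK'(w,w').
\]
The test reads only the top symbols of these messages, and checks that the
two copies of each of $u$, $w$ and $w'$ agree. It still succeeds if deeper
subterms are replaced by $0$, as long as equal subterms are treated alike.
We must however keep the root of $\SK'(w,w')$, although this term is not
itself a submitted message. This is why we shall keep two levels below
each message.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

Terms are built from a signature $\cG$, free constants and variables. When
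we write a non-variable term as $g(t_1,\ldots,t_k)$, we allow $k=0$, and
$g$ may then be a free constant. A term is \emph{ground} if it has no
variable. We write $\Sub(\cdot)$ and $\Var(\cdot)$ for sets of subterms and
of variables. The root of a term has \emph{depth} $0$, its arguments have
depth $1$, and so on.

For a set $\cH$ of equations without free constants, $\eqH$ is the
congruence generated by their instances. A rewrite system is
\emph{convergent} if it is terminating and confluent. If such a system
generates $\eqH$, then each term $t$ has a unique normal form $t\nf$, and
$t\eqH t'$ holds exactly when $t\nf=t'\nf$. We use the critical pair
criterion~\cite[Chapter~6]{BN98}: a terminating rewrite system is confluent
if all its critical pairs are joinable.

\subsection{Intruder deduction systems}

An \emph{intruder system} $\cI$ consists here of a signature $\cG$, a set
of equations $\cH$, and a set of \emph{public} symbols in $\cG$. Free
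constants are not public.

\begin{definition}[Derivations]\label{def:derivation}
A \emph{derivation} from a set of terms $E$ is a finite sequence of terms
in which each entry is equal modulo $\cH$ either to a member of $E$, or to
$g(a_1,\ldots,a_k)$ for a public symbol $g$ and earlier entries
$a_1,\ldots,a_k$. The set of all terms that are entries of derivations
from $E$ is written $\overline{E}$.
\end{definition}

This is deduction modulo $\cH$ as in~\cite{CK07}, with one rule
$x_1,\ldots,x_k\twoheadrightarrow g(x_1,\ldots,x_k)$ for each public $g$.
We list the terms themselves instead of the growing sets of known terms.
A derivation remains a derivation if entries are replaced by terms equal
to them modulo $\cH$, or if only the first occurrence of each entry is
kept.

\subsection{Constraint satisfaction problems}

\begin{definition}[Constraint systems]
A \emph{constraint system} $\cC=((E_i\rhd v_i)_{1\le i\le n},\cS)$ consists
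of finite sets of terms $E_i$, variables $v_i$, and a finite set $\cS$ of
equations $t\unif t'$. A substitution $\sigma$ is a \emph{solution} of
$\cC$ if $v_i\sigma\in\overline{E_i\sigma}$ for every $i$, and
$t\sigma\eqH t'\sigma$ for every equation $t\unif t'$ of $\cS$.
\end{definition}

We call $\cC$ \emph{well-formed} if $E_1\subseteq\cdots\subseteq E_n$
(monotonicity) and $\Var(E_i)\subseteq\{v_1,\ldots,v_{i-1}\}$ for all $i$
(variable origination). These conditions are part of the definition
in~\cite{CK07}, but we do not assume them. The set $\Sub(\cC)$ consists of
the $v_i$ and all subterms of the terms in the $E_i$ and in $\cS$.

\medskip\noindent
\underline{\textbf{$\cI$-Reachability Problem}}\\[2pt]
\begin{tabular}{@{\hspace{2em}}l@{\quad}l}
\textbf{Input:} & A constraint system $\cC$ over $\cI$.\\
\textbf{Output:} & \textsc{Sat} exactly when $\cC$ has a solution.
\end{tabular}

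\section{Symbolic model for key substitution and DEO attacks}
\label{sec:model}

We describe the systems $\IDSKS$ and $\IDEO$ of~\cite{CK07} together. Both
have unary symbols $\SK,\PK$, binary symbols $\Sig,\SK',\PK'$, a ternary
symbol $\Ver$, and constants $0,1$. The system $\IDEO$ has one more binary
symbol $\ff$, which computes the new message. All these symbols are public
except $\SK$ and $\PK$. (In~\cite{CK07}, $\SK'$ and $\PK'$ are written
$\mathrm{S'K},\mathrm{P'K}$ for DSKS and $\mathrm{S''K},\mathrm{P''K}$ for
DEO.) We use the abbreviations
\[
s=\Sig(x,\SK(y)),\qquad
m=\begin{cases}
x&\text{for }\IDSKS,\\
\ff(\PK(y),s)&\text{for }\IDEO.
\end{cases}
\]
Let $\cR$ be the rewrite system
\begin{align}
\Ver(x,s,\PK(y))&\to 1,\label{r1}\\
\Ver(x,\Sig(x,\SK'(y_1,y_2)),\PK'(y_1,y_2))&\to 1,\label{r2}\\
\Sig(m,\SK'(\PK(y),s))&\to s,\label{r3}\\
\Ver(m,s,\PK'(\PK(y),s))&\to 1.\label{r4}
\end{align}
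In both systems, the theory $\cH$ consists of (\ref{r1})--(\ref{r3}) read
as equations. The completion by rule~(\ref{r4}) comes from~\cite{CK07}, and
we verify it here.

\begin{lemma}\label{lem:convergent}
The system $\cR$ is convergent and generates $\eqH$.
\end{lemma}

\begin{proof}
Every rewrite step lowers the number of symbol occurrences, so $\cR$
terminates. The left-hand sides have root $\Ver$ or $\Sig$. The symbol
$\Ver$ occurs in them only at the root, so it can give only the critical
pair $(1,1)$. Their proper subterms with root $\Sig$ are $s$ and
$\Sig(x,\SK'(y_1,y_2))$. The first does not unify with a renamed left-hand
side of~(\ref{r3}), because $\SK$ and $\SK'$ are different symbols. The
second gives an overlap of~(\ref{r3}) with~(\ref{r2}), whose critical pair
consists of the two sides of~(\ref{r4}). Hence all critical pairs are
joinable, and~(\ref{r4}) is a consequence of $\cH$.\qed
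\end{proof}

Two facts can be read off the rules.
\begin{description}
\item[(A)] In each argument of a left-hand side, the non-variable subterms
lie at depth at most $2$, counted from the root of that argument.
\item[(B)] Let $a_1,\ldots,a_k$ be normal. Then either $g(a_1,\ldots,a_k)$
is normal, or it is an instance $l\theta$ for a rule $l\to r$ and its
normal form is $r\theta$. In the second case this normal form has root $1$
or $\Sig$.
\end{description}
For (B), note that a redex can occur only at the root, and that $r\theta$
is normal because it is $1$ or a subterm of $a_2$.

\section{Decidability of reachability}\label{sec:decision}

\begin{theorem}\label{thm:main}
Reachability is decidable, and belongs to NP, for both $\IDSKS$ and
$\IDEO$. This holds whether or not the constraint systems are required to
be well-formed.
\end{theorem}

The proof has three steps. We shrink a given solution, check that the
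equations still hold, and check that the derivations still work.

Fix a constraint system $\cC$ with a solution $\sigma$, and let
$N=|\Sub(\cC)|$. We may assume that the terms $z\sigma$, for
$z\in\Var(\cC)$, are ground and contain only free constants that occur in
$\cC$. Indeed, replacing all variables and all other free constants by $0$
in these terms preserves equalities modulo $\cH$ and derivability.

\subsection{First step: construction of a small substitution}

The \emph{value} of $t\in\Sub(\cC)$ is $[t]=(t\sigma)\nf$. Let $V$ be the
set of these values. Let $T$ consist of $0$, $1$ and all terms that occur
at depth at most $2$ in a member of $V$. As arities are at most $3$,
\[
|T|\le(1+3+9)N+2=13N+2 .
\]
Define a map $\pi$ on ground terms by
\[
\pi(g(a_1,\ldots,a_k))=
\begin{cases}
g(\pi(a_1),\ldots,\pi(a_k))&\text{if }g(a_1,\ldots,a_k)\in T,\\
0&\text{otherwise,}
\end{cases}
\]
and a substitution $\tau$ by $z\tau=\pi([z])$ for $z\in\Var(\cC)$.

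Put $W=\pi(T)$. Since $0=\pi(0)\in W$, every term $\pi(u)$ lies in $W$. The
arguments of such a term are again images under $\pi$, so $W$ is closed
under subterms. It can therefore be stored as a directed acyclic graph
(DAG) with at most $13N+2$ nodes. Its members need not be normal.

The next lemma is used in both remaining steps.

\begin{lemma}\label{lem:rule}
Let $g(l_1,\ldots,l_k)\to r$ be a rule of $\cR$, and let $\theta$ map its
variables to ground terms. Suppose that $l_i\theta\in V$ whenever $l_i$ is
not a variable. Then
$g(\pi(l_1\theta),\ldots,\pi(l_k\theta))\eqH\pi(r\theta)$.
\end{lemma}

\begin{proof}
Put $z\theta'=\pi(z\theta)$ for each variable $z$ of the rule. If $w$ is a
non-variable subterm of some $l_i$, then $w\theta\in T$ by (A). By
induction on $w$, it follows that $\pi(w\theta)=w\theta'$ for every subterm
$w$ of every $l_i$. This also holds for $w=r$, since $r$ is either $1\in T$
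or a subterm of $l_2$. The claimed equality is thus the instance of the
rule under $\theta'$.\qed
\end{proof}

\subsection{Second step: preservation of equations}

\begin{lemma}\label{lem:terms}
For every $t\in\Sub(\cC)$ we have $t\tau\eqH\pi([t])$.
\end{lemma}

\begin{proof}
We use induction on $t$. For a variable this is the definition of $\tau$.
For $t=g(t_1,\ldots,t_k)$, the induction hypothesis gives
\[
t\tau\eqH g(\pi([t_1]),\ldots,\pi([t_k])).
\]
If $g([t_1],\ldots,[t_k])$ is normal, then it is $[t]$, which belongs to
$T$, and the right-hand side is $\pi([t])$. Otherwise, by (B), it is
$l\theta$ for a rule $l\to r$ with $r\theta=[t]$. Its arguments all lie in
$V$, so Lemma~\ref{lem:rule} gives the result.\qed
\end{proof}

\subsection{Third step: preservation of derivations}

Only rule~(\ref{r3}) lets the intruder take a term apart. As in the usual
normalisation of Dolev-Yao proofs, he learns nothing by taking apart a term
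that he built himself.

\begin{lemma}\label{lem:derivations}
Let $E\subseteq\Sub(\cC)$, and let $u_1,\ldots,u_p$ be a derivation from
$E\sigma$ whose entries are ground, normal and pairwise distinct. Then
$\pi(u_1),\ldots,\pi(u_p)$ is a derivation from $E\tau$.
\end{lemma}

\begin{proof}
We check that the image of each entry $u$ satisfies
Definition~\ref{def:derivation}. If $u=[t]$ for some $t\in E$, then
$\pi(u)\eqH t\tau$ by Lemma~\ref{lem:terms}. If $u\notin T$ or $u=1$, then
$\pi(u)$ is a public constant.

In the remaining case, $u\in T\setminus\{1\}$ and
$u=g(a_1,\ldots,a_k)\nf$ for a public $g$ and earlier entries $a_i$. It
suffices to show that
\[
\pi(u)\eqH g(\pi(a_1),\ldots,\pi(a_k)).\tag{$*$}
\]
If $g(a_1,\ldots,a_k)$ is normal, $(*)$ is the definition of $\pi$.
Otherwise, by (B) and since $u\neq1$, it is the instance of the left-hand
side of~(\ref{r3}) under some $\theta$, and $u=s\theta$. Each $a_i$ that
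corresponds to a non-variable argument of this rule has the form
\[
a_i=h(\PK(y\theta),u)\qquad\text{with }h\in\{\SK',\ff\}.
\]
Suppose that such an $a_i$ is the normal form of a public symbol applied to
entries that precede it. Its root is neither $1$ nor $\Sig$, so by (B) no
rewriting took place, and these entries are its own arguments. Then $u$
occurs before $a_i$ as well as after it, contrary to the hypothesis. Hence
$a_i=[t]$ for some $t\in E$. In particular $a_i\in V$, and
Lemma~\ref{lem:rule} gives $(*)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Given $\cC$, we guess:
\begin{itemize}
\item a DAG of ground terms with at most $13N+2$ nodes, over $\cG$ and the
free constants of $\cC$;
\item a substitution sending each variable of $\cC$ to a node;
\item for each $i\le n$, a list of distinct nodes.
\end{itemize}
We accept if, under this substitution, the equations of $\cS$ hold modulo
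$\cH$ and, for each $i$, the $i$-th list is a derivation from the instance
of $E_i$ that contains the instance of $v_i$. If we accept, then $\cC$ has
a solution by definition.

Conversely, let $\sigma$ be a solution, and take $W$ and $\tau$ as above.
For each equation $t\unif t'$ of $\cS$ we have $[t]=[t']$, hence
$t\tau\eqH t'\tau$ by Lemma~\ref{lem:terms}. For each $i$, take a
derivation from $E_i\sigma$ that contains $v_i\sigma$, normalise its
entries, and delete repetitions. The result contains $[v_i]$, and its
entries are ground since they are normal forms of ground terms. By
Lemma~\ref{lem:derivations}, its image under $\pi$ is a derivation from
$E_i\tau$. This image contains $\pi([v_i])=v_i\tau$ and lies in $W$.
Deleting repetitions once more gives an accepted guess.

The guess has polynomial size. Since arities are at most $3$, checking it
takes polynomially many equality tests modulo $\cH$ on DAGs of polynomial
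size. For each test we normalise the DAG from the leaves up, sharing equal
subterms. By (B), each node requires only a match against four fixed
patterns, and adds at most one node to the result. The check thus runs in
polynomial time, and trying all guesses decides the problem.\qed
\end{proof}

\paragraph{Complexity of reachability.}
A routine reduction, not needed for the theorem, gives the matching lower
bound.

\begin{corollary}
For both $\IDSKS$ and $\IDEO$, reachability is NP-complete, even for
well-formed constraint systems.
\end{corollary}

\begin{proof}
We reduce from graph 3-colourability, which is NP-complete~\cite{GJ79}.
Take three free constants as colours, and let $E$ consist of the six terms
$\PK(\PK'(c,c'))$ with $c,c'$ distinct colours. Take a variable $z_p$ for
each vertex $p$. For the $i$-th edge $\{p,q\}$, write the constraint
$E\rhd v_i$ and the equation $v_i\unif\PK(\PK'(z_p,z_q))$. This system is
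well-formed, and any proper colouring yields a solution. Conversely, since
$\PK$ is not public, (B) shows that a normal term with root $\PK$ is
derivable from $E$ only if it belongs to $E$. So for any solution $\sigma$
and any edge $\{p,q\}$, the terms $(z_p\sigma)\nf$ and $(z_q\sigma)\nf$ are
distinct colours.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The theorem of Chevalier and Kourjieh follows from two features of their
rewrite rules. The rules read symbols only to a bounded depth, and a term
that the intruder can usefully take apart must have been handed to him as
a whole message. The second feature fails for pairing and encryption,
where one decomposition can enable another, so our argument does not apply
to those primitives as it stands. For the DSKS and DEO systems, it shows
that a satisfiable constraint system with $N$ subterms has a solution
which, together with the derivations that justify it, uses at most $13N+2$
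distinct subterms.

\end{document}
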